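# Layered rTop-$k$: The Minimax Complexity of Distributed SGD with Skewed Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rTop-$k$ sparsifier of Barnes, Inan, Isik and Özgür sends a random subset of the largest entries of a gradient. It was derived from a one-round estimation problem for Bernoulli vectors, and its original convergence guarantee is no better than that of top-$k$ or random-$k$. We determine the minimax complexity of the training problem itself. The true gradients lie in any convex set that is invariant under permutations and sign changes, the noise is arbitrary with variance $\sigma^2$, and each of $n$ nodes sends $k$ bits per round. For convex losses on the unit ball in high dimension, the number of rounds needed for error of order $\delta$ is, up to logarithmic factors, the noiseless iteration complexity plus
$$\frac{\sigma^2}{n\delta^2}+\frac{\sigma}{\delta}\sqrt{\frac{D}{nk}}+\frac{D}{nk},$$
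where $D$ is an explicit effective dimension of the set. The lower bound holds for all interactive protocols. It is attained by one encoder for all such sets: a layered form of rTop-$k$ that samples from about the $nk$ largest entries. Top-$k$ with error compensation cannot beat the last two terms with $nk$ replaced by $k$, and random-$k$ needs order $d/(nk)$ rounds in dimension $d$.

## I. Introduction

Gradient sparsification is a standard way to reduce the communication cost of distributed Stochastic Gradient Descent (SGD). In experiments, nodes can discard almost all gradient entries with little loss of accuracy [2]. The usual explanation is that gradients are skewed, with a few entries carrying most of the signal.

Barnes, Inan, Isik and Özgür [1] proposed to turn this explanation into a design principle: model the gradients statistically, find the optimal communication scheme for the model, and train with it. A sparse Bernoulli model led them to rTop-$k$, which keeps a random $k$ of the $r$ largest entries. With the heuristic choice $r=nk$, it outperformed top-$k$ and random-$k$ in their experiments. Their optimality theorem, however, concerns a single round, and their training guarantee is the same for all three methods.

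Most convergence analyses describe a compressor by a worst-case constant, which for sparsifiers depends on the ambient dimension [3]–[7]. Better bounds are known when the stochastic gradients themselves are nearly sparse [8], [9], for linear models [10], and when features are rare [11]. The information-theoretic lower bounds in [9], [12], [13] pass each stochastic gradient through a separate channel, so they do not cover nodes that accumulate gradients.

The closest rate we know is that of Shadowheart SGD [14]. For identical nodes its cost per step has the same three terms as ours, with the ambient dimension in place of $D$. Its optimality is proved for non-convex losses, within a restricted class of algorithms that use a worst-case unbiased compressor. Three analogous regimes occur in distributed Gaussian sequence estimation [15].

In this paper we carry out the program of [1] for the whole training run. The contributions are as follows.

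- We find the minimax number of rounds for high-dimensional convex training, up to logarithmic factors, for every symmetric convex model of the true gradient. The noise may be dense and heavy-tailed. The lower bound allows error compensation, local steps, sketching and arbitrary interaction.
- We show that a layered version of rTop-$k$ with $r\approx nk$ attains this rate for all these models. It also gives a dimension-free guarantee for non-convex losses.
- We prove polynomial lower bounds for top-$k$, for random-$k$, and for every scheme that compresses each stochastic gradient separately.

## II. Approach and Main Results

Throughout, $\|\cdot\|$ is the Euclidean norm and $B_p$ is the unit $\ell_p$ ball of $\mathbb R^d$. The symbols $c,C$ denote positive universal constants that may change from line to line.

### A. Distributed Training under a Bandwidth Constraint

Node $i\in[n]$ has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$. The average $f=\frac1n\sum_if_i$ is convex and $L$-smooth, where $L=\infty$ is allowed. The goal is to minimize $f$ over $\mathcal W=RB_2$.

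A protocol runs for $T$ rounds. In each round, each node chooses a point of $\mathcal W$, obtains one stochastic gradient there, and publishes $k$ bits. Its choices may depend on all the gradients it has seen, on all earlier messages, and on shared and private randomness. A master node outputs $\hat w\in\mathcal W$ as a function of the messages and the shared randomness. As in [1], only the nodes' messages are charged. The *error* is $\mathbb Ef(\hat w)-\min_{\mathcal W}f$.

### B. Statistical Model

Let $K\subset\mathbb R^d$ be compact, convex, and invariant under permutations and sign changes of the coordinates. We assume:

(i) **Skewed true gradients:** $\nabla f_i(w)\in K$ for all $i$ and $w$.

(ii) **Bounded variance:** a query of node $i$ at $w$ returns, using fresh randomness, a vector $g$ with $\mathbb Eg=\nabla f_i(w)$ and $\mathbb E\|g-\nabla f_i(w)\|^2\le\sigma^2$.

Let $T^*(\varepsilon)$ be the least $T$ for which some protocol has error at most $\varepsilon$ on every such instance. Put $G=\max_{x\in K}\|x\|$, and for $\delta>0$ define
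$$S(\delta)=\min\{S\ge0:K\subseteq SB_1+\delta B_2\},\qquad D(\delta)=\frac{S(\delta)^2}{\delta^2}.$$
We call $D(\delta)$ the *effective dimension*.

The soft sparsity constraint of [1] corresponds to $K=sB_1$, for which $D(\delta)=(s/\delta-1)^2$ when $\delta\le s$. Power-law magnitudes correspond to $K=sB_p$ with $1<p<2$. Splitting a vector at a threshold then gives $D(\delta)\le(s/\delta)^{2p/(2-p)}$.

### C. Theoretical Results and Discussion

Define
$$\Psi(\delta)=\frac{\sigma^2}{n\delta^2}+\frac{\sigma}{\delta}\sqrt{\frac{D(\delta)}{nk}}+\frac{D(\delta)}{nk},\qquad T_0=\min\left\{\sqrt{\frac{LR^2}{\varepsilon}},\ \frac{G^2R^2}{\varepsilon^2}\right\}.$$

**Theorem 1 (upper bound).** *Let $\delta=c\varepsilon/R$ for a small enough $c$. With $k$ index–value pairs per node and round, Algorithm 1 has error at most $\varepsilon$ after*
$$C\log^2(2n)\,\log^2\big(2+\Psi(\delta)\big)\,\big(1+T_0+\Psi(\delta)\big)$$
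*rounds. Each pair takes $C\kappa$ bits, where $\kappa=\log\big(2nd(1+(G+\sigma)/\delta)\big)$. Consequently*
$$T^*(\varepsilon)\le C\kappa^5\big(1+T_0+\Psi(\delta)\big).$$

The algorithm is described in Section III, and the proof is in Section V. The local losses may differ from one another. The next theorem shows that every term is necessary even when they coincide.

**Theorem 2 (lower bound).** *Let $\delta=8\varepsilon/R$ and suppose that $1\le D(\delta)\le d$. Then*
$$T^*(\varepsilon)\ge c\big(1+\Psi(\delta)\big).$$
*If $d\ge2^{10}nD(\delta)^5$, then also $T^*(\varepsilon)\ge cT_0$. Both bounds hold with $f_1=\dots=f_n$.*

The proof is in Section VI. Under soft sparsity, the two theorems give the following rate.

**Corollary 1.** *Let $K=sB_1$ and $\varepsilon\le sR/16$, and let $d$ satisfy the last condition of Theorem 2. Up to logarithmic factors,*
$$T^*(\varepsilon)\asymp T_0+\frac{R^2}{\varepsilon^2}\left(\frac{\sigma^2}{n}+\frac{s\sigma}{\sqrt{nk}}+\frac{s^2}{nk}\right).$$

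The first term in parentheses is the centralized rate. The last is the term found for one round of the Bernoulli model in [1]. The middle term is the price of dense noise, and it decreases only as $1/\sqrt n$. The centralized term dominates the other two exactly when $k\gtrsim ns^2/\sigma^2$. To retain the centralized rate, each node's bandwidth must therefore grow linearly with the number of nodes.

The optimal scheme accumulates gradients, selects entries by magnitude, and randomizes the selection. The next theorem gives the cost of omitting these steps. Call a master *coordinate-respecting* if $\hat w$ vanishes on every coordinate that was never transmitted. The update rule of [1], started at zero, has this property with any learning rates, master-side momentum, projection or averaging.

**Theorem 3 (separations).** *Let $\delta=8\varepsilon/R$ and $D=D(\delta)\in[1,d]$. Consider a $T$-round protocol with error at most $\varepsilon$ on every instance.*

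*(a) If each $k$-bit message depends only on the node's current gradient, earlier messages and randomness, then*
$$T\ge c\,\frac{\sigma^2}{\delta^2}\cdot\frac{D}{nk}.$$

*(b) If all nodes follow the same $k$-bit rule, using neither their index nor private randomness, then $T\ge cD/k$.*

*(c) If the nodes run top-$k$ with error compensation, with ties broken by index and $k\le D/16$, and the master is coordinate-respecting, then*
$$T\ge c\left(\frac\sigma\delta\sqrt{\frac Dk}+\frac Dk\right).$$

*(d) If the nodes run random-$k$, with or without error compensation, and the master is coordinate-respecting, then $T\ge cd/(nk)$.*

*In (c) and (d), $k$ counts entries, which may be sent with infinite precision.*

Thus top-$k$ loses a factor $\sqrt n$ in one communication term and a factor $n$ in the other. For example, take $K=B_1$, $\sigma=R=L=k=1$ and $n=1/\varepsilon$. Up to logarithms, the optimum is $\varepsilon^{-3/2}$ rounds. Top-$k$ needs order $\varepsilon^{-2}$, every scheme in (a) needs order $\varepsilon^{-3}$, and random-$k$ needs order $d\varepsilon$.

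These results have three limits. The bounds match only up to logarithmic factors and a constant factor in the accuracy. The lower bounds do not address $D(\delta)>d$. For non-convex losses we prove only an upper bound (Theorem 5).

## III. Layered rTop-$k$ Algorithm

Write $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$ for the ordered magnitudes of $x$. Let $\operatorname{rk}_x(j)$ be the position of coordinate $j$ in this order, with ties broken by index. Put $J=\lceil\log_2n\rceil$, and pad $x$ with zeros if $d<2^Jk$.

**Definition 1 (layered rTop-$k$).** Layer $0$ consists of the coordinates of rank at most $k$. For $1\le\ell\le J$, layer $\ell$ consists of those with rank in $(2^{\ell-1}k,2^\ell k]$. The vector $Q_k(x)$ keeps all of layer $0$. From each layer $\ell\ge1$ it keeps a uniformly random set of $k$ entries, multiplied by $2^{\ell-1}$. Its other entries are zero.

Each layer is a rescaled rTop-$k$ step applied to the entries below the previous layers. The operator sends at most $(J+1)k$ entries, drawn from a pool of between $nk$ and $2nk$. An entry of rank $t>k$ in the pool is sent with probability about $k/t$. Related schemes that sample by value appear in [8], [16]. Sampling by rank requires no knowledge of $K$ or $\sigma$.

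The pool size $nk$ balances the bias from discarding an entry against the variance from sampling it.

**Proposition 1.** *Fix $x_1,\dots,x_n$ with average $\bar x$. Let $Y=\frac1n\sum_iQ_k(x_i)$, with independent randomness at the nodes. For every coordinate $j$,*
$$\mathbb E(Y_j-\bar x_j)^2\le\frac1n\sum_{i=1}^nx_{ij}^2\min\left\{1,\frac{\operatorname{rk}_{x_i}(j)}{nk}\right\}.$$

*Proof.* Let $A$ be the set of nodes at which $j$ lies outside the pool. The squared bias is $(\frac1n\sum_{i\in A}x_{ij})^2\le\frac1n\sum_{i\in A}x_{ij}^2$, and the minimum equals $1$ at these nodes.

At any other node, $Q_k(x_i)_j$ is unbiased. Its variance is zero in layer $0$. In layer $\ell\ge1$ it is at most
$$2^{\ell-1}x_{ij}^2\le x_{ij}^2\min\{n,\operatorname{rk}_{x_i}(j)/k\}.$$
Sum these variances and divide by $n^2$. ∎

Plain averaging can leave an error of order $\sigma^2$, spread over many coordinates. The master removes it with a median, as in Count Sketch [17], followed by soft thresholding [18]. Given $2J+5$ independent copies of $Y$, it computes
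$$\hat\mu_j=\operatorname{soft}_\lambda\big(\operatorname{median}(Y_j^{(1)},\dots,Y_j^{(2J+5)})\big),\qquad\lambda=\frac{12\sigma}{\sqrt{nk}},\tag{1}$$
where $\operatorname{soft}_\lambda(y)=\operatorname{sign}(y)(|y|-\lambda)_+$. Define
$$\Gamma_r(x)=\sum_t|x|_{(t)}^2\min\{1,t/r\}.$$

**Theorem 4 (oracle inequality).** *Let $X_1,\dots,X_n$ be independent, with arbitrary means $\mu_i$ and $\mathbb E\|X_i-\mu_i\|^2\le\sigma^2$. Put $\mu=\frac1n\sum_i\mu_i$. Form each copy of $Y=\frac1n\sum_iQ_k(X_i)$ from fresh samples. Then*
$$\mathbb E\|\hat\mu-\mu\|^2\le C\left[\frac{\sigma^2}n+\sum_{j=1}^d\min\left\{\mu_j^2,\frac{\sigma^2}{nk}\right\}+\frac1n\sum_{i=1}^n\Gamma_{nk}(\mu_i)\right].$$

The proof is in Section IV. For identically distributed samples with $\sigma=1$ and $\|\mu\|_1\le\sqrt k$, the bound is $Cn^{-1/2}$. A single layer is worse by a power of $n$.

**Proposition 2.** *In this setting, let $d\ge3nk$ and let each node send the original $\mathrm{rTop}_k(X_i)$, with any pool size $r$. Every estimator has worst-case risk at least $n^{-1/3}/4$.*

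*Proof.* Suppose $r\le n^{2/3}k$. Put independent signs $\pm r^{-1/2}$ on the first $r$ coordinates. Give the next $\lfloor2\sqrt{rk}\rfloor$ coordinates the constant value $\zeta/(2\sqrt r)$, where $\zeta\in\{\pm1\}$ is unknown. The messages do not depend on $\zeta$, so the risk is at least $\|\mu\|^2\ge\frac14\sqrt{k/r}$.

Suppose $r>n^{2/3}k$. Let $X_i=\zeta e_1/\sqrt p$ with probability $p=n^{-1/3}/2$, and $X_i=0$ otherwise. With probability at least $1-npk/r\ge1/2$, no nonzero value is sent, and on this event the messages do not depend on $\zeta$. The risk is at least $\|\mu\|^2/2=p/2$. ∎

The estimator (1) is biased. We reduce the bias by occasionally using a large batch, following the randomized multilevel method [19]. That method was applied to compression levels in [20]. The outer loop is accelerated stochastic approximation [21].

**Algorithm 1: SGD with layered rTop-$k$.**

*Hyperparameters:* accuracy $\delta$, number of levels $H=\lceil\log_2(2+\Psi(\delta))\rceil$, number of steps $N$, learning rate $\eta$.

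*Subroutine $\mathsf{Est}(w,m)$.*

1. Each node averages $m$ fresh stochastic gradients at $w$ and projects the average onto $(G+\sigma^2/\delta)B_2$.
2. It applies $Q_{mk}$, rounds the values to multiples of $\delta/\sqrt d$, and sends them at a rate of $k$ entries per round.
3. After $2J+5$ repetitions of these two steps, the master returns (1), with $(\sigma,k)$ replaced by $(\sigma/\sqrt m,mk)$.

*Gradient estimate.* With independent shared coins $\chi_l\sim\mathrm{Bern}(2^{-l})$, set
$$\hat g(w)=\mathsf{Est}(w,1)+\sum_{l=1}^H2^l\chi_l\big(\mathsf{Est}(w,2^l)-\mathsf{Est}(w,2^{l-1})\big).$$
All calls are independent, and those with $\chi_l=0$ are skipped.

*Main loop.* Let $A_t=t(t+1)/2$ and $x_0=z_0=0$. For $t=1,\dots,N$, set
$$y_t=\frac{A_{t-1}x_{t-1}+tz_{t-1}}{A_t},\qquad z_t=\operatorname{proj}_{\mathcal W}\big(z_{t-1}-\eta t\,\hat g(y_t)\big),\qquad x_t=\frac{A_{t-1}x_{t-1}+tz_t}{A_t}.$$
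Output $x_N$. If the second term in $T_0$ is the smaller one, run projected SGD with $\hat g$ instead and output the average iterate.

*Deadline.* All coins are drawn in advance, conditioned on the total number of rounds being at most twice its mean.

### A. Convergence for Non-Convex Losses

For stationary points, a fixed batch size suffices.

**Theorem 5.** *Assume (i) and (ii), with queries allowed in all of $\mathbb R^d$. Let $f$ be $L$-smooth with $L<\infty$, not necessarily convex, and let $f(0)-\inf f\le\Delta$. Starting from $w_0=0$, take $N=\lceil L\Delta/\delta^2\rceil$ steps*
$$w_{t+1}=w_t-\tfrac1L\mathsf{Est}\big(w_t,1+\lceil\Psi(\delta)\rceil\big).$$
*Then $\frac1N\sum_{t<N}\mathbb E\|\nabla f(w_t)\|^2\le C\delta^2$. The run takes at most $CN(1+\Psi(\delta))\log^2(2n)$ rounds of $k$ entries per node.*

The guarantee in [1, Theorem 3] contains a factor $d^2/k^2$. For $K=sB_p$ with $1\le p<2$, the number of rounds in Theorem 5 is bounded independently of $d$.

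## IV. Proof of Theorem 4

Put $r=nk$ and $\bar\Gamma=\frac1n\sum_i\Gamma_r(\mu_i)$. For all vectors $y,z$,
$$|y+z|_{(t)}\le|y|_{(u)}+|z|_{(u)},\qquad u=\lceil t/2\rceil,\tag{2}$$
because at most $2(u-1)<t$ coordinates have $|y_j|>|y|_{(u)}$ or $|z_j|>|z|_{(u)}$.

Write $X_i=\mu_i+\xi_i$. If coordinate $j$ has rank $t$ in $X_i$, then (2) gives
$$X_{ij}^2\min\{1,t/r\}\le2|\xi_i|_{(u)}^2\min\{1,t/r\}+2|\mu_i|_{(u)}^2\min\{1,t/r\}.$$
We have $t\le2u$ and $u|\xi_i|_{(u)}^2\le\|\xi_i\|^2$, so the first term on the right is at most $4\|\xi_i\|^2/r$. Each $u$ arises from at most two ranks. Summed over $j$, the first term is therefore at most $4\|\xi_i\|^2$ and the second is at most $8\Gamma_r(\mu_i)$.

Let $v_j=\mathbb E(Y_j-\mu_j)^2$, so that $v_j\le2\mathbb E(Y_j-\bar X_j)^2+2\operatorname{Var}\bar X_j$. Apply Proposition 1 conditionally on the samples. We obtain $v_j\le a_j+b_j$ for nonnegative numbers satisfying
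$$a_j\le\frac{8\sigma^2}r,\qquad\sum_ja_j\le8\sigma^2,\qquad\sum_jb_j\le16\bar\Gamma+\frac{2\sigma^2}n.\tag{3}$$

Let $Z_j$ be the median in (1) minus $\mu_j$. Put $q=J+3$ and $p_j(t)=\mathbb P(|Y_j-\mu_j|>t)$. If $|Z_j|>t$, then at least $q$ of the $2q-1$ copies deviate by more than $t$. Markov's inequality and a union bound give, respectively,
$$\mathbb P(|Z_j|>t)\le2p_j(t),\qquad\mathbb P(|Z_j|>t)\le(4p_j(t))^q.$$

If $a_j\le b_j$, the first inequality yields $\mathbb EZ_j^2\le2v_j\le4b_j$.

If $a_j>b_j$, then $v_j\le2a_j\le\lambda^2/8$, so $p_j(t)\le1/8$ for $t\ge\lambda$. For such $t$, the second inequality gives $\mathbb P(|Z_j|>t)\le2^{3-q}p_j(t)\le p_j(t)/n$. Hence
$$\mathbb E(|Z_j|-\lambda)_+^2=\int_\lambda^\infty2(t-\lambda)\,\mathbb P(|Z_j|>t)\,dt\le\frac{v_j}n\le\frac{2a_j}n.$$

Combining the two cases with (3),
$$\sum_j\mathbb E(|Z_j|-\lambda)_+^2\le64\bar\Gamma+\frac{24\sigma^2}n.\tag{4}$$

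If $|z|\le\lambda$, then $\operatorname{soft}_\lambda(\mu_j+z)$ lies between $0$ and $\mu_j$, and within $2\lambda$ of $\mu_j$. Since $\operatorname{soft}_\lambda$ is $1$-Lipschitz,
$$|\hat\mu_j-\mu_j|\le\min\{|\mu_j|,2\lambda\}+(|Z_j|-\lambda)_+.$$
Square, sum over $j$, and use (4). ∎

## V. Proofs of Theorems 1 and 5

Write $S$ and $\Psi$ for their values at $\delta$.

**Lemma 1.** *$\mathsf{Est}(w,m)$ takes at most $Cm\log^2(2n)$ rounds, uses $C\kappa$ bits per entry, and satisfies*
$$\mathbb E\|\mathsf{Est}(w,m)-\nabla f(w)\|^2\le C\delta^2(1+\Psi/m).$$

*Proof.* Each repetition takes $m$ rounds to compute and $m(J+1)$ rounds to transmit. Before rounding, the transmitted values have magnitude at most $n(G+\sigma^2/\delta)$. This gives the first two claims.

Rounding moves each coordinate of each copy of $Y$ by at most $\delta/\sqrt d$. The median and the threshold preserve this bound, so the final estimate moves by at most $\delta$. We may therefore ignore rounding.

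Let a batch average be $\nabla f_i(w)+\xi$. The ball in step 1 contains $\nabla f_i(w)$, so the projected vector still has variance at most $\sigma^2/m$. For $\sigma>0$, its mean moves by at most
$$\mathbb E(\|\xi\|-\sigma^2/\delta)_+\le\frac{\delta\,\mathbb E\|\xi\|^2}{\sigma^2}\le\delta,$$
and for $\sigma=0$ it does not move. The new means, and their average, thus have the form $y+z$ with $\|y\|_1\le S$ and $\|z\|\le2\delta$.

For such a vector, (2) and $t|y|_{(t)}\le S$ give
$$\Gamma_r(y+z)\le8\Gamma_r(y)+8\Gamma_r(z)\le\frac{8S^2}r+32\delta^2.$$
Also, for every $a\ge0$,
$$\sum_j\min\{(y_j+z_j)^2,a^2\}\le2aS+8\delta^2.$$
Apply Theorem 4 with variance $\sigma^2/m$ and parameter $mk$, so that $r=nmk$ and $a=\sigma/(m\sqrt{nk})$. The mean squared error is at most
$$C\delta^2+\frac Cm\left(\frac{\sigma^2}n+\frac{S\sigma}{\sqrt{nk}}+\frac{S^2}{nk}\right)=C\delta^2\left(1+\frac\Psi m\right).\qquad∎$$

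*Proof of Theorem 1.* First ignore the deadline. The expectation of $\hat g(w)$ telescopes to that of $\mathsf{Est}(w,2^H)$. By Lemma 1, its $l$th summand has second moment at most $C\delta^2(2^l+\Psi)$. The summands are independent, so
$$\|\mathbb E\hat g(w)-\nabla f(w)\|\le C\delta,\qquad\mathbb E\|\hat g(w)-\nabla f(w)\|^2\le\nu^2:=C\delta^2H(1+\Psi).\tag{5}$$
One evaluation of $\hat g$ takes at most $CH\log^2(2n)$ rounds in expectation.

Let $w^*$ minimize $f$ on $\mathcal W$. Put $E_t=f(x_t)-f(w^*)$, $e_t=\nabla f(y_t)-\hat g(y_t)$ and $s_t=z_t-z_{t-1}$. Smoothness at $y_t$ and convexity give
$$A_tE_t\le A_{t-1}E_{t-1}+t\langle\nabla f(y_t),z_t-w^*\rangle+L\|s_t\|^2.$$
The projection step and Young's inequality give
$$t\langle\hat g(y_t),z_t-w^*\rangle\le\frac{\|z_{t-1}-w^*\|^2-\|z_t-w^*\|^2-\|s_t\|^2}{2\eta},$$
$$t\langle e_t,z_t-w^*\rangle\le t\langle e_t,z_{t-1}-w^*\rangle+\eta t^2\|e_t\|^2+\frac{\|s_t\|^2}{4\eta}.$$
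For $\eta\le1/(4L)$, the total coefficient of $\|s_t\|^2$ is nonpositive. Summing over $t$ and applying (5) conditionally on the past,
$$A_N\,\mathbb EE_N\le\frac{R^2}{2\eta}+\eta N^3\nu^2+CA_NR\delta.$$
With $\eta=\min\{1/(4L),R/(\nu N^{3/2})\}$, the error is at most
$$C\left(\frac{LR^2}{N^2}+\frac{R\nu}{\sqrt N}+R\delta\right).$$

For projected SGD, the usual regret inequality is
$$\sum_t\langle\hat g(z_{t-1}),z_{t-1}-w^*\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_t\|\hat g(z_{t-1})\|^2.$$
With (5) and $\eta=R/((G+\nu)\sqrt N)$, it bounds the error by $R(G+\nu)/\sqrt N+CR\delta$.

In either case, $N=\lceil C(T_0+H(1+\Psi))\rceil$ steps give error at most $\varepsilon/2$ when $\delta=c\varepsilon/R$. The deadline event depends only on the coins and has probability at least $1/2$. The excess loss is nonnegative, so conditioning on this event at most doubles the error. The run then takes at most $CNH\log^2(2n)$ rounds.

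Finally, one round of $k$ entries can be sent in $C\kappa$ rounds of $k$ bits. Since $S\le\sqrt d\,G$, we have $H\le C\kappa$, which gives the bound on $T^*$. ∎

*Proof of Theorem 5.* For any vector $g$, smoothness gives
$$f(w-g/L)\le f(w)-\frac{\|\nabla f(w)\|^2}{2L}+\frac{\|g-\nabla f(w)\|^2}{2L}.$$
Sum over the steps and apply Lemma 1. The average expected squared gradient norm is at most $2L\Delta/N+C\delta^2$. The number of rounds also follows from Lemma 1. ∎

## VI. Proof of Theorem 2

Write $S$ and $D$ for their values at $\delta=8\varepsilon/R$, and put $h=\delta/\sqrt D=S/D$. By convexity and sign invariance, $K$ is closed under reducing the magnitudes of coordinates.

**Lemma 2.** *There is a nonnegative $\beta\in K$ with $\|\beta\|=\delta/2$ and $\|\beta\|_\infty\le h$.*

*Proof.* Split each $x\in K$ as $x'+x''$, where $x'$ keeps the entries of magnitude at most $h$. If $\|x'\|>\delta$ for some $x$, scale down $|x'|$.

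Otherwise, minimality of $S$ gives an $x\in K$ with $\|x''\|_1\ge3S/4$. Let $m=\lceil D\rceil\le\min\{d,2D\}$. The $m$ largest magnitudes of $x$ sum to at least $3S/4$: either they include all of $x''$, or each exceeds $h$.

Keep these magnitudes, scale their sum to $3S/4$, and average over permutations of their positions. The result lies in $K$. Its nonzero entries equal $3S/(4m)\le h$, and its norm is $3S/(4\sqrt m)>\delta/2$. Scale it down. ∎

### A. The Statistical and Communication Terms

Let $z$ be uniform on $[-1,1]^d$. Put $\theta_j=\beta_jz_j$ and $f_i(w)=-\langle\theta,w\rangle$ for every $i$. Each query returns $(-\beta_jX_j)_j$ for a fresh $X\sim\mathcal N(z,\tau^2I)$, where $\tau=2\sigma/\delta$. Assumptions (i) and (ii) hold.

By Jensen's inequality, $\mathbb E\|\theta\|\ge\|\beta\|/2=\delta/4$. A protocol with error at most $\varepsilon=R\delta/8$ must therefore satisfy
$$\mathbb E\langle\theta,\hat w\rangle\ge R\delta/8.\tag{6}$$
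We bound the left side for each fixed value of the protocol's randomness. The transcript $\Pi$ then takes at most $2^{nkT}$ values and determines $\hat w$.

For each $w\in\mathcal W$, the variable $\langle\theta,w\rangle$ is sub-Gaussian with variance proxy $h^2R^2$. The maximal inequality over the possible outputs gives
$$\mathbb E\langle\theta,\hat w\rangle\le hR\sqrt{2nkT\ln2}.\tag{7}$$
With (6), this yields $T\ge D/(89nk)$, and in particular $T\ge1$.

For the other two terms, assume $\sigma>0$. We use the Fisher information method of Barnes, Han and Özgür [22], and include the argument.

The oracle ignores the query point, so node $i$ holds $T$ independent samples $X^{i,1},\dots,X^{i,T}$. Given $z$, its score is
$$U_i=\tau^{-2}\sum_t(X^{i,t}-z)\sim\mathcal N(0,T\tau^{-2}I).$$
Let $V=\mathbb E_z[\sum_iU_i\mid\Pi]$. Differentiating the Gaussian density gives $\partial_j\mathbb E_z\hat w_j=\mathbb E_z[\hat w_jV_j]$. Integration by parts on $[-1,1]$ gives
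$$\mathbb E[z_j\psi(z)]=\tfrac12\mathbb E[(1-z_j^2)\partial_j\psi(z)]$$
for smooth $\psi$. Take $\psi(z)=\mathbb E_z\hat w_j$, multiply by $\beta_j$, sum over $j$, and apply Cauchy–Schwarz:
$$\mathbb E\langle\theta,\hat w\rangle\le\frac R2\Big(\mathbb E\sum_j\beta_j^2V_j^2\Big)^{1/2}.$$
By (6),
$$\mathbb E\sum_j\beta_j^2V_j^2\ge\delta^2/16.\tag{8}$$
Since $\mathbb E_zV_j^2\le nT/\tau^2$, this yields $T\ge\sigma^2/(n\delta^2)$.

Now fix $z$. Each message is a function of its sender's data and the earlier messages. Hence $\{\Pi=\pi\}=\bigcap_iA_i^\pi$, where $A_i^\pi$ depends only on the data of node $i$. The nodes' data are therefore independent given $\Pi$. For $i\ne l$,
$$\mathbb E_z\big\langle\mathbb E_z[U_i\mid\Pi],\mathbb E_z[U_l\mid\Pi]\big\rangle=\mathbb E_z\langle U_i,U_l\rangle=0.$$

For $U\sim\mathcal N(0,aI)$ and an event $A$ of positive probability, Jensen's inequality gives
$$\exp\langle y,\mathbb E[U\mid A]\rangle\le e^{a\|y\|^2/2}/\mathbb P(A)\quad\text{for all }y.$$
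Optimizing over $y$ gives $\|\mathbb E[U\mid A]\|^2\le2a\ln(1/\mathbb P(A))$. It follows that
$$\mathbb E_z\|V\|^2\le\frac{2T}{\tau^2}\sum_\pi\mathbb P_z(\pi)\sum_i\ln\frac1{\mathbb P_z(A_i^\pi)}=\frac{2T}{\tau^2}\sum_\pi\mathbb P_z(\pi)\ln\frac1{\mathbb P_z(\pi)}\le\frac{2T}{\tau^2}\,nkT\ln2.\tag{9}$$
Because $\beta_j^2\le\delta^2/D$, (8) requires $\mathbb E\|V\|^2\ge D/16$. Together with (9), this gives
$$T\ge\frac{\sigma}{3\delta}\sqrt{\frac D{nk}}.$$
The three bounds and $T\ge1$ prove $T\ge c(1+\Psi(\delta))$.

### B. The Sequential Term

We adapt Nemirovski's construction [23], smoothed as in [24], so that its gradients lie in $K$. If $L=\infty$, replace it by a finite value large enough to leave $T_0$ unchanged. Put
$$M=\left\lfloor\min\left\{\tfrac1{16}\sqrt{LR^2/\varepsilon},\ \big(G/(2\delta)\big)^2\right\}\right\rfloor.$$
Since $T\ge1$, we may assume $M\ge4$, and then $G\ge4\delta$. Also $G\le S+\delta$, so $M\le D$. We show that $T\ge M$.

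Set $\rho=\delta\sqrt M$ and $\gamma=2\varepsilon/M$. Then $\rho\le G/2$ and $\rho^2/L\le\gamma/8$.

Take $x\in K$ of norm $G$, and write $x=y+y'$ with $\|y\|_1\le S$ and $\|y'\|\le\delta$. Outside its $\lceil D\rceil$ largest entries, $y$ has norm at most $S/\sqrt D=\delta$. The restriction of $x$ to those entries thus has norm at least $G-2\delta\ge\rho$. Scaling it down gives a $\lceil D\rceil$-sparse vector of norm $\rho$ in $K$.

Choose $M$ disjoint blocks of $d'=\lfloor d/M\rfloor\ge512nD^4$ coordinates. Place an independent uniformly random signed permutation $u_m$ of this vector in block $m$. Define
$$g_t(w)=\max_{m\le t}\{\langle u_m,w\rangle-m\gamma\},\qquad F_t(w)=\min_y\Big\{g_t(y)+\frac L2\|y-w\|^2\Big\}.$$
The instance is $f=F_M$, with exact gradients. It is convex and $L$-smooth, its gradients lie in $\operatorname{conv}\{u_m\}\subseteq K$, and $g_M-\rho^2/(2L)\le f\le g_M$.

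Suppose $|\langle u_m,w\rangle|\le\gamma/4$ for all $m\ge t$. The minimizer $y$ in the definition of $F_t(w)$ is within $\rho/L$ of $w$. Hence $|\langle u_m,y\rangle|\le3\gamma/8$ for $m\ge t$, and so $g_M(y)=g_t(y)$. Since $g_M\ge g_t$, the same $y$ is the minimizer for $F_M(w)$. Therefore $\nabla f(w)=L(w-y)=\nabla F_t(w)$.

Let $T<M$, and consider a modified run in which round $t$ is answered with $\nabla F_t$. Its round-$t$ queries are independent of $u_t,\dots,u_M$, and its output is independent of $u_M$. By Chebyshev's inequality, each of these points has inner product above $\gamma/4$ in magnitude with one of the corresponding vectors with probability at most
$$\frac{16\rho^2R^2}{\gamma^2d'}=\frac{256M^3}{d'}.$$
There are at most $nM$ points, so with probability at least $1/2$ this happens for none of them. On that event the modified run is the true run, and $f(\hat w)\ge-2M\gamma=-4\varepsilon$.

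The point $-R\sum_mu_m/(\rho\sqrt M)$ lies in $\mathcal W$ and has value at most $-\rho R/\sqrt M=-8\varepsilon$. The error averaged over instances is therefore at least $2\varepsilon$, a contradiction. ∎

## VII. Proof of Theorem 3

We use $\beta$ and $h$ from Section VI.

(a) Take the instance of Section VI-A and regard each pair of a node and a round as a separate party holding one sample. The transcript events factor over these $nT$ parties, and each score has covariance $\tau^{-2}I$. Thus (9) improves to $\mathbb E_z\|V\|^2\le2\tau^{-2}nkT\ln2$. The claim follows from $\mathbb E\|V\|^2\ge D/16$.

(b) Use the same losses with exact gradients. Once the shared randomness is fixed, all nodes send identical messages. This redundancy was noted for the EF21 method in [11]. The transcript takes at most $2^{kT}$ values, so (7) holds with $k$ in place of $nk$. Combine it with (6).

For (c) and (d), take $f_i(w)=-\langle\beta,w\rangle$. Let $A$ be the set of transmitted coordinates and $\beta_A$ the restriction of $\beta$ to $A$. A coordinate-respecting output has excess loss at least $R(\|\beta\|-\|\beta_A\|)$. Hence
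$$\mathbb E\|\beta_A\|\ge3\delta/8.\tag{10}$$

(c) With exact gradients, all nodes transmit the same coordinates. Then $|A|\le kT$ and $\|\beta_A\|\le h\sqrt{kT}$, so (10) gives $T\ge9D/(64k)$.

Now add independent noise $\pm\sigma/\sqrt k$ to each of the first $k$ coordinates, and suppose $(T+1)h<\sigma/\sqrt k$. By induction, each node sends exactly these $k$ coordinates in every round. Indeed, their memories have just been cleared, so their magnitudes are at least $\sigma/\sqrt k-h$, while every other accumulated entry is at most $Th$.

Then $\|\beta_A\|\le h\sqrt k\le\delta/4$, contradicting (10). Therefore $2T\ge T+1\ge(\sigma/\delta)\sqrt{D/k}$.

(d) Each coordinate belongs to $A$ with probability at most $nkT/d$. Hence $\mathbb E\|\beta_A\|^2\le\delta^2nkT/(4d)$, and (10) gives $T\ge9d/(16nk)$. ∎

## References

[1] L. P. Barnes, H. A. Inan, B. Isik and A. Özgür, "rTop-$k$: A statistical estimation approach to distributed SGD," arXiv:2005.10761, 2020.

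[2] Y. Lin, S. Han, H. Mao, Y. Wang and W. J. Dally, "Deep gradient compression," ICLR, 2018.

[3] S. U. Stich, J.-B. Cordonnier and M. Jaggi, "Sparsified SGD with memory," NeurIPS, 2018.

[4] S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," ICML, 2019.

[5] A. N. Sahu et al., "Rethinking gradient sparsification as total error minimization," arXiv:2108.00951, 2021.

[6] L. Condat, K. Yi and P. Richtárik, "EF-BV: A unified theory of error feedback and variance reduction mechanisms for biased and unbiased compression in distributed optimization," arXiv:2205.04180, 2022.

[7] R. Iosub and K. Y. Levy, "Do compress, feel uncompressed: Aggressive communication compression via double momentum," arXiv:2612.32490, 2026.

[8] J. Wangni, J. Wang, J. Liu and T. Zhang, "Gradient sparsification for communication-efficient distributed optimization," NeurIPS, 2018.

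[9] P. Mayekar and H. Tyagi, "Limits on gradient compression for stochastic optimization," ISIT, 2020.

[10] J. Acharya, C. De Sa, D. J. Foster and K. Sridharan, "Distributed learning with sublinear communication," ICML, 2019.

[11] P. Richtárik, E. Gasanov and K. Burlachenko, "Error feedback shines when features are rare," arXiv:2305.15264, 2023.

[12] J. Acharya, C. L. Canonne, P. Mayekar and H. Tyagi, "Information-constrained optimization: Can adaptive processing of gradients help?" arXiv:2104.00979, 2021.

[13] M. Kim, "Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation," arXiv:2606.00703, 2026.

[14] A. Tyurin, M. Pozzi, I. Ilin and P. Richtárik, "Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity," NeurIPS, 2024.

[15] Y. Zhu and J. Lafferty, "Distributed nonparametric regression under communication constraints," ICML, 2018.

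[16] Z. Huang, K. Yi, Y. Liu and G. Chen, "Optimal sampling algorithms for frequency estimation in distributed data," INFOCOM, 2011.

[17] M. Charikar, K. Chen and M. Farach-Colton, "Finding frequent items in data streams," ICALP, 2002.

[18] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, 1994.

[19] J. H. Blanchet and P. W. Glynn, "Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization," Winter Simulation Conference, 2015.

[20] Z. Zukerman, B. Hamoud and K. Y. Levy, "Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning," ICML, 2025.

[21] G. Lan, "An optimal method for stochastic composite optimization," *Mathematical Programming*, 2012.

[22] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *JMLR*, 2020.

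[23] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, 1994.

[24] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," NeurIPS, 2018.
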